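\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\calP}{\mathcal{P}}
\renewcommand{\phi}{\varphi}

\title{Full Information Revelation in Affine Network Congestion Games:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A mobility service that knows the current state of a road network has to decide how much of this knowledge to publish. Consider a single-commodity network in which every vertex and edge lies on a source--destination path, with affine costs whose offsets depend on the state. Griesbach, Hoefer, Klimm, and Koglin showed that revealing the state is an optimal public signaling scheme for all such instances if and only if the network is series-parallel. We give a short and elementary proof of this characterization. For series-parallel networks, we compare the equilibrium for a belief with the average of the equilibria for the individual states, along a single path. This replaces the analysis of equilibrium supports and Laplacian matrices by one chain of inequalities. For all other networks, we find a Braess subnetwork with Menger's theorem and specify costs for which revealing nothing is strictly better than revealing the state.
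\end{abstract}

\section{Introduction}

Drivers choose their routes selfishly, and they usually do so without knowing which roads are slowed down by an accident or by bad weather. A mobility service that has this knowledge can influence the traffic through its announcements. The simplest policy is to announce everything. However, better informed drivers need not produce a better equilibrium: if a shortcut causes the paradox of \citet{Braess68}, it can pay to leave them in doubt about whether the shortcut is clear.

Choosing the best public announcements is a problem of \emph{Bayesian persuasion} \citep{KamenicaG11}. It is \textsf{NP}-hard already for a single commodity and costs that are \emph{affine with state-based offsets}, i.e., of the form $c_e^\theta(z)=a_ez+b_e^\theta$ \citep{BhaskarCKS16}. For this setting, \citet{GriesbachHKK22} determined the networks on which no optimization is needed. Their main theorem says that full information revelation is optimal for all instances on a network exactly when the network is series-parallel. Here, as throughout the paper, vertices and edges that lie on no source--destination path are disregarded. The purpose of this paper is a simpler proof of this theorem.

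\subsection{Our Contribution}

We prove both directions of the characterization (Theorem~\ref{thm:main}), for any finite number of states and any prior. We use two outside results: the existence of Wardrop equilibria with unique edge loads, and Menger's theorem.

The main step is to show that on a series-parallel network the equilibrium cost is concave in the belief (Theorem~\ref{thm:sp}). The only earlier proof we are aware of is that of \citet{GriesbachHKK22}. It solves the optimality conditions for each possible support by inverting a weighted Laplacian, derives strict monotonicity in the demand from properties of $M$-matrices, and then exchanges supports inductively to express the cost as a minimum of affine functions. Our proof needs none of these steps. Given a mixture of beliefs, we take the same mixture of their equilibria. The resulting flow need not be an equilibrium, but in it \emph{every} path costs at least the average of the equilibrium travel times. On a series-parallel network, the actual equilibrium has a shortest path on which it puts at least as much load as this flow, edge by edge. Concavity follows.

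For the converse, we follow \citet{GriesbachHKK22} in using a Braess network with an uncertain shortcut. They locate this network by a theorem of \citet{Duffin65} and then assign costs that include zero slopes and infinite offsets. We locate it by a short direct argument that respects the edge directions (Lemma~\ref{lem:braess}). Our instance has positive slopes and finite offsets, as the model requires, so no limiting argument is needed (Example~\ref{ex:braess}).

The piecewise linearity of the equilibrium cost and the algorithmic results of \citet{GriesbachHKK22} are neither used nor reproved here.

\subsection{Related Work}

\paragraph{Bayesian Persuasion in Congestion Games.}
\citet{DasKM17} show by examples, one of them a Braess network, that withholding information can reduce congestion. \citet{GriesbachHKK24} carry the series-parallel characterization over to affine games with unknown demand, again by an analysis of supports. We return to their model in Section~\ref{sec:discussion}.

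\paragraph{Series-Parallel Networks and the Braess Paradox.}
The work closest to ours in technique is that of \citet{Milchtaich06}, who proves that an undirected two-terminal network is free of the Braess paradox if and only if it is series-parallel. Lemma~\ref{lem:path} is due to him, and so is the idea of comparing costs along the path it provides. \citet{AcemogluMMO18} use such comparisons for agents who know only some of the edges. What we add is the choice of the second flow as an average of equilibria.

The statement of Lemma~\ref{lem:braess} is known as well; see \citet{Duffin65} and \citet{Milchtaich06} for undirected networks, and \citet{HolzmanM15}, \citet{ChenDH16}, and \citet{CenciarelliGS16} for directed ones. To our recollection, grouping paths by common inner vertices also goes back to Milchtaich's proof. We claim no novelty for the lemmas of Section~\ref{sec:structural}, and we prove all of them in full.

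\section{Model and Preliminaries}
\label{sec:model}

Let $G=(V,E)$ be a finite directed graph, possibly with parallel edges, with a source $s$ and a destination $t\neq s$. Paths are directed and simple, and $\calP$ is the set of $s$--$t$ paths. We call $G$ a \emph{network} if every vertex and every edge lies on a path in $\calP$. Any graph with an $s$--$t$ path becomes a network when the other vertices and edges are deleted, and this does not change the game defined below. The convention is implicit in the characterization of \citet{GriesbachHKK22}: an edge $(s,t)$ with a dead end attached is not series-parallel, although all signaling schemes on it have the same cost.

A network is \emph{series-parallel} if it is a single edge $(s,t)$ or a composition of two disjoint series-parallel networks $G_1$ and $G_2$. The \emph{serial} composition identifies the destination of $G_1$ with the source of $G_2$. The \emph{parallel} composition identifies the two sources and identifies the two destinations.

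A \emph{flow} is a non-negative vector $x=(x_P)_{P\in\calP}$. Its \emph{value} is $|x|=\sum_{P}x_P$, and its \emph{load} on edge $e$ is $x_e=\sum_{P\ni e}x_P$. An \emph{instance} on $G$ consists of a demand $d>0$, a finite set $\Theta$ of states, a prior $\mu^*$ from the set $\Delta(\Theta)$ of distributions on $\Theta$, and cost functions
\[
c_e^\theta(z)=a_ez+b_e^\theta\qquad\text{with } a_e>0 \text{ and } b_e^\theta\ge 0 .
\]
Under a \emph{belief} $\mu\in\Delta(\Theta)$, edges and paths have the expected costs
\begin{equation}
\label{eq:cost}
c_e(z\mid\mu)=a_ez+\sum_{\theta\in\Theta}\mu_\theta b_e^\theta
\qquad\text{and}\qquad
c_P(x\mid\mu)=\sum_{e\in P}c_e(x_e\mid\mu).
\end{equation}
A flow $x$ of value $d$ is a \emph{Wardrop equilibrium} for $\mu$ if every path $P$ with $x_P>0$ minimizes $c_P(x\mid\mu)$ over $\calP$. For continuous, non-negative, and strictly increasing edge costs, an equilibrium exists and all equilibria have the same loads \citep{BeckmannMW56}. Hence the \emph{travel time}
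\[
\lambda(\mu)=\min_{P\in\calP}c_P(x\mid\mu),\qquad x\text{ an equilibrium for }\mu,
\]
is well-defined, and the total cost of the equilibrium is $C(\mu)=d\,\lambda(\mu)$.

A (public) \emph{signaling scheme} with a finite set $\Sigma$ of signals is a joint distribution $\Phi=(\phi_{\theta,\sigma})$ on $\Theta\times\Sigma$ with $\sum_\sigma\phi_{\theta,\sigma}=\mu^*_\theta$ for all $\theta$. Signal $\sigma$ is sent with probability $\phi_\sigma=\sum_\theta\phi_{\theta,\sigma}$, which we may assume to be positive, and it leads to the belief $\mu_\sigma=(\phi_{\theta,\sigma}/\phi_\sigma)_{\theta\in\Theta}$. A scheme is \emph{optimal} if it minimizes
\[
C(\Phi)=\sum_{\sigma\in\Sigma}\phi_\sigma\,C(\mu_\sigma).
\]
\emph{Full information revelation} sends the state itself as the signal. It costs $\sum_\theta\mu^*_\theta\,C(\chi_\theta)$, where $\chi_\theta$ is the belief concentrated on $\theta$. Sending the same signal in all states costs $C(\mu^*)$.

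\section{Structural Properties}
\label{sec:structural}

We begin with a standard property of equilibria that holds in every network.

\begin{lemma}
\label{lem:tight}
Let $x$ be a Wardrop equilibrium for $\mu$, and let $P\in\calP$ satisfy $x_e>0$ for all $e\in P$. Then $c_P(x\mid\mu)=\lambda(\mu)$.
\end{lemma}

\begin{proof}
Let $\psi_v$ be the distance from $s$ to $v$ for the non-negative edge lengths $c_e(x_e\mid\mu)$. An edge $e=(v,w)$ with $x_e>0$ lies on a shortest $s$--$t$ path, so its length is $\psi_w-\psi_v$. Along $P$, these differences sum to $\psi_t=\lambda(\mu)$.
\end{proof}

The next lemma is all that we need to know about series-parallel networks.

\begin{lemma}[\citealp{Milchtaich06}]
\label{lem:path}
Let $x$ and $y$ be flows in a series-parallel network with $|x|\ge|y|$ and $|x|>0$. Then there is a path $P\in\calP$ with $x_e\ge y_e$ and $x_e>0$ for all $e\in P$.
\end{lemma}

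\begin{proof}
We use induction on $|E|$, the claim being clear for a single edge. Let $G$ be composed of $G_1$ and $G_2$, and let $x^i$ and $y^i$ be the flows that $x$ and $y$ induce in $G_i$. If the composition is serial, then $|x^i|=|x|$ and $|y^i|=|y|$ for $i=1,2$, and we concatenate the paths obtained for $G_1$ and $G_2$.

If it is parallel, then $|x^1|+|x^2|\ge|y^1|+|y^2|$, so $|x^i|\ge|y^i|$ for some $i$. We can also ensure $|x^i|>0$, because if $x$ vanishes on one part, then the other part satisfies $|x^i|=|x|\ge|y|\ge|y^i|$. We take the path obtained for $G_i$.
\end{proof}

For the converse direction, we need the following subgraph; see Figure~\ref{fig:braess}.

\begin{definition}[Braess subnetwork]
A \emph{Braess subnetwork} of $G$ consists of four distinct vertices $s',u,v,t'$ and seven paths: two \emph{tails} $s\to s'$ and $t'\to t$, which may have no edges, and five \emph{branches} $s'\to u$, $s'\to v$, $u\to v$, $u\to t'$, and $v\to t'$. The paths are disjoint apart from the common endpoints prescribed by this list.
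\end{definition}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,thick,
  vtx/.style={circle,fill=black,inner sep=0pt,minimum size=1.8mm}]
\node[vtx,label=left:{$s$}] (s) at (-4.4,0) {};
\node[vtx,label=below:{$s'$}] (a) at (-2.4,0) {};
\node[vtx,label=above:{$u$}] (u) at (0,1.4) {};
\node[vtx,label=below:{$v$}] (v) at (0,-1.4) {};
\node[vtx,label=below:{$t'$}] (b) at (2.4,0) {};
\node[vtx,label=right:{$t$}] (t) at (4.4,0) {};
\draw[->,dashed] (s) -- (a);
\draw[->,dashed] (b) -- (t);
\draw[->] (a) -- node[above left] {$2z$} (u);
\draw[->] (a) -- node[below left] {$z+6$} (v);
\draw[->] (u) -- node[above right] {$z+6$} (b);
\draw[->] (v) -- node[below right] {$2z$} (b);
\draw[->] (u) -- node[right] {$z+\beta^\theta$} (v);
\end{tikzpicture}
\caption{A Braess subnetwork with its tails (dashed) and branches (solid). The labels are the costs in Example~\ref{ex:braess}, where $\beta^{\theta_1}=0$ and $\beta^{\theta_2}=10$.}
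\label{fig:braess}
\end{figure}

We use Menger's theorem in this form \citep[see][Section~9.1]{Schrijver03}: if a network has no edge $(s,t)$ and any two $s$--$t$ paths share an inner vertex, then some vertex other than $s$ and $t$ lies on all $s$--$t$ paths.

\begin{lemma}
\label{lem:braess}
Every network that is not series-parallel contains a Braess subnetwork.
\end{lemma}

\begin{proof}
Let $G$ be a counterexample with as few edges as possible. Then $G$ is not a serial or parallel composition of two networks. Otherwise, one of the two is not series-parallel and thus contains a Braess subnetwork. This is also one of $G$, once we prolong a tail through the other part in the serial case.

Let $\Gamma$ be the graph on the vertex set $\calP$ in which two paths are adjacent if they share an inner vertex. We derive a contradiction in each of three cases.

\emph{First case: $\Gamma$ is disconnected.} Split $\calP$ into two non-empty families with no adjacency between them. Their unions are networks that share only the vertices $s$ and $t$. They share no edge, since an edge $(s,t)$ lies on just one path. So $G$ is their parallel composition.

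\emph{Second case: $\Gamma$ is complete.} An edge $(s,t)$ would be an isolated vertex of $\Gamma$ and hence all of $G$, but $G$ is not series-parallel. By Menger's theorem, some vertex $w\notin\{s,t\}$ therefore lies on all paths in $\calP$. Cut each path at $w$, and let $G_1$ and $G_2$ be the unions of the initial and of the final segments. If an initial and a final segment shared a vertex other than $w$, we could switch between them there and get from $s$ to $t$ without visiting $w$. So $G$ is the serial composition of $G_1$ and $G_2$.

\emph{Third case: $\Gamma$ is connected but not complete.} Then there are distinct non-adjacent paths $P_1,P_2$ with a common neighbor $Q$. Let $B$ be a subpath of $Q$ with fewest edges that leads from an inner vertex $u$ of one of $P_1,P_2$ to an inner vertex $v$ of the other. It avoids the endpoints $s$ and $t$ of $Q$, and by minimality it meets $P_1\cup P_2$ only in $u$ and $v$. So $P_1\cup P_2\cup B$ is a Braess subnetwork with $s'=s$ and $t'=t$.
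\end{proof}

\section{Full Information Revelation}
\label{sec:full}

We first treat series-parallel networks. The proof rests on the fact that the edge cost in \eqref{eq:cost} is linear in the load and the belief \emph{jointly}.

\begin{theorem}
\label{thm:sp}
For every single-commodity instance with affine costs and state-based offsets on a series-parallel network, $C$ is concave on $\Delta(\Theta)$ and full information revelation is an optimal signaling scheme.
\end{theorem}

\begin{proof}
Let $\mu=\sum_j\alpha_j\mu^j$ be a convex combination of beliefs. Let $x$ be an equilibrium for $\mu$, let $x^j$ be an equilibrium for $\mu^j$, and put $y=\sum_j\alpha_jx^j$. Both $x$ and $y$ have value $d$, so Lemma~\ref{lem:path} gives a path $P$ with $x_e\ge y_e$ and $x_e>0$ for all $e\in P$. Then
\begin{equation}
\label{eq:chain}
\lambda(\mu)\;=\;c_P(x\mid\mu)\;\ge\;c_P(y\mid\mu)\;=\;\sum_j\alpha_j\,c_P(x^j\mid\mu^j)\;\ge\;\sum_j\alpha_j\,\lambda(\mu^j).
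\end{equation}
The four steps use, in this order, Lemma~\ref{lem:tight}, the monotonicity of the edge costs, the linearity of \eqref{eq:cost}, and the definition of $\lambda(\mu^j)$ as a minimum over all paths. Thus $C=d\lambda$ is concave. Since $\mu_\sigma=\sum_\theta(\phi_{\theta,\sigma}/\phi_\sigma)\chi_\theta$, every scheme $\Phi$ satisfies
\[
C(\Phi)=\sum_\sigma\phi_\sigma\,C(\mu_\sigma)\ge\sum_\sigma\sum_\theta\phi_{\theta,\sigma}\,C(\chi_\theta)=\sum_\theta\mu^*_\theta\,C(\chi_\theta),
\]
and the right-hand side is the cost of full information revelation.
\end{proof}

The following example shows that the conclusion fails as soon as a Braess subnetwork is present.

\begin{example}
\label{ex:braess}
Let $G$ be any network with a Braess subnetwork $H$, and let $k\ge0$ be the total number of edges in the two tails. Take $d=2$, $\Theta=\{\theta_1,\theta_2\}$, and $\mu^*=(1/2,1/2)$. Give the branches the cost functions
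\[
2z\ \text{ on } s'\to u \text{ and } v\to t',\qquad
z+6\ \text{ on } s'\to v \text{ and } u\to t',\qquad
z+\beta^\theta\ \text{ on } u\to v,
\]
where $\beta^{\theta_1}=0$ and $\beta^{\theta_2}=10$, and divide each function equally among the edges of its branch. In both states, every tail edge has cost $z$ and every edge outside $H$ has cost $z+2k+10$. All slopes are positive and all offsets are finite and non-negative.

The subnetwork $H$ contains three $s$--$t$ paths: the path $Z$ through the branch $u\to v$, and two \emph{outer} paths. Every other path in $\calP$ uses an edge outside $H$ and always costs at least $2k+10$. We consider two flows.
\begin{enumerate}
\item Let $\mu_{\theta_2}=0$ and send both units along $Z$. Then $Z$ costs $2k+4+2+4$, and each outer path costs $2k+4+6$. This is an equilibrium, and $\lambda(\mu)=2k+10$.
\item Let $\mu_{\theta_2}\ge1/2$ and send one unit along each outer path. Then each of them costs $2k+2+7$, and $Z$ costs $2k+2+10\mu_{\theta_2}+2\ge 2k+9$. This is an equilibrium, and $\lambda(\mu)=2k+9$.
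\end{enumerate}
As $C=2\lambda$, full information revelation costs $(2k+10)+(2k+9)=4k+19$. Sending the same signal in both states costs only $C(\mu^*)=4k+18$. \hfill$\blacksquare$
\end{example}

Combining the two directions yields the characterization.

\begin{theorem}[\citealp{GriesbachHKK22}]
\label{thm:main}
Let $G$ be a single-commodity network, so that every vertex and edge lies on an $s$--$t$ path. Full information revelation is an optimal signaling scheme for all instances on $G$ with affine costs and state-based offsets if and only if $G$ is series-parallel.
\end{theorem}

\begin{proof}
If $G$ is series-parallel, apply Theorem~\ref{thm:sp}. Otherwise, $G$ contains a Braess subnetwork by Lemma~\ref{lem:braess}, and Example~\ref{ex:braess} is an instance on $G$ in which full information revelation is not optimal.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof of Theorem~\ref{thm:sp} never computes an equilibrium. For this reason, it covers two further single-commodity settings on series-parallel networks.

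First, let $c_e^\theta(z)=f_e(z)+b_e^\theta$, where $f_e$ is continuous, non-negative, strictly increasing, concave, and independent of the state. By Jensen's inequality, the third step of \eqref{eq:chain} holds with ``$\ge$'', and the other steps are unchanged. Hence full information revelation remains optimal. For quadratic $f_e$, or for slopes that depend on the state, it can be suboptimal already on two parallel edges \citep{GriesbachHKK22}.

Second, the flows $x^j$ in \eqref{eq:chain} may be equilibria for different demands $d_j$, provided that $x$ is an equilibrium for the demand $\sum_j\alpha_jd_j$. So for fixed affine costs $c_e(z)=a_ez+b_e$, the travel time $L(d)$ is concave in the demand $d>0$. In the model of \citet{GriesbachHKK24}, state $\theta$ determines a demand $d_\theta>0$, and a flow $x$ of value one has the expected edge costs
\[
\sum_\theta\mu_\theta d_\theta\,c_e(d_\theta x_e)=D\,c_e(\bar d\,x_e),
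\qquad\text{where } D=\sum_\theta\mu_\theta d_\theta \text{ and } \bar d=\sum_\theta\frac{\mu_\theta d_\theta}{D}\,d_\theta .
\]
As they observe, an equilibrium is therefore a scaled equilibrium for the demand $\bar d$. Its cost is $D\,L(\bar d)$, which by concavity is at least $\sum_\theta\mu_\theta d_\theta L(d_\theta)$, the cost of revealing the state. Averaging over the signals recovers their result that full information revelation is optimal on series-parallel networks with affine costs and unknown demand.

\end{document}
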